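# Box Reachability in Monotone Neural Networks: NP-Complete with One Crossing, in NP ∩ coNP with None

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a neural network maps some input from a given box into a given output box. Sälzer and Lange showed that this is NP-hard when the weights and biases take one negative value, one positive value and zero. We show that the negative value is not needed for networks of ReLU and identity nodes with unbounded depth and width. Hardness holds with two inputs, two outputs, fan-in two and a single pair of crossing edges in the layered drawing of the whole network.

This crossing cannot be removed unless P = NP. For crossing-free networks with non-negative weights and continuous, non-decreasing, piecewise linear activations, we prove an alternation theorem of Chebyshev type. It puts box reachability in NP ∩ coNP, and in P when the number of inputs or the number of outputs is bounded. On the other hand, a single negative weight, or a single output inequality in two variables, makes the crossing-free problem NP-complete.

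**Keywords:** neural network verification, computational complexity, monotone networks, total positivity

## 1. Introduction

Many safety properties of a neural network (NN) say that no input from one set produces an output in another. Refuting such a property is an instance of the reachability problem REACH, which is NP-complete for ReLU networks and linear specifications [1, 3]. One would therefore like to know which restrictions on the design of a network remove this hardness.

Sälzer and Lange [1] showed that many restrictions do not. In particular, for all rationals $c,d>0$, REACH is NP-hard with weights and biases in $\{-c,0,d\}$ and *simple* specifications, that is, boxes. They regard non-trivial tractable classes of practical relevance as unlikely. In [2] they ask whether structure or dimension can lead to tractability.

Later work has added more hard cases. One hidden layer suffices for a one-sided constraint on one output [4]. With unbounded depth, one input suffices [5], even at width four [6]. All of these reductions use negative weights.

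We consider *monotone* networks, which have none. Such networks are used when a model must respect a known monotonicity [7]. With one output, box reachability is decided by evaluating two corners of the box. With several outputs, the constraints can pull the inputs in different directions. We show that the complexity then depends on whether any two edges cross in the usual layered drawing. For monotone NN with $n$ inputs, $m$ outputs and simple specifications, we obtain the following.

| | no crossing | one or more crossings allowed |
|---|---|---|
| $\min(n,m)=1$ | in P | in P |
| $\min(n,m)\le k$, for fixed $k\ge2$ | in P | NP-complete |
| $n,m$ unbounded | in NP ∩ coNP | NP-complete |

Depth, width and the number of ReLU nodes are unbounded in every entry. We do not know whether the lower left entry is in P, but it is not NP-hard unless NP = coNP.

Section 3 proves the upper bounds. In a crossing-free monotone network, unreachability is always witnessed by a *single input*, which alternates in blocks between its bounds and violates output bounds in alternating directions. This is a non-linear relative of the alternation theorems for Chebyshev systems [8]. The proof combines three classical ideas: variation diminishing [9], the parametrisation of step functions by a sphere known from the Hobby–Rice theorem [10], and Ky Fan's parity argument [11]. There is also a Boolean precedent. Circuit evaluation is P-complete for monotone circuits and for planar circuits, but needs only polylogarithmic space for layered circuits that are both [12, 13].

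Section 4 proves the lower bounds. For every rational $d>0$, hardness holds with weights and biases in $\{0,d\}$, two inputs, two outputs, fan-in two and one crossing. The crossing can be traded for one negative weight or for one non-simple inequality.

A known way to remove negative weights is to write a network as a difference of two monotone networks with maximum gates [14]. This does not suffice here, since monotone ReLU networks cannot even approximate the maximum of two numbers [15]. We use an extra input and an output constraint to make the network solve equations, in the manner of a high-gain amplifier in an analogue computer. This provides both maxima and minima without a crossing. Section 5 concludes with open questions.

## 2. Preliminaries

An NN $N\colon\mathbb R^n\to\mathbb R^m$ consists of layers $0,\dots,L$, each an ordered list of nodes. Layer $0$ holds the inputs and layer $L$ the outputs. Every node outside layer $0$ computes $\sigma(\sum_i c_iy_i+b)$ from the values $y_i$ of the preceding layer. The weights $c_i$ and the bias $b$ are rational. The activation $\sigma$ may depend on the node. It is continuous and piecewise linear, and is given by its rational pieces and breakpoints. All numbers are written in binary.

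An *edge* is a connection of non-zero weight, and the *fan-in* is the largest number of edges entering a node. A *crossing* is a pair of edges $i\to j$ and $i'\to j'$ between the same two layers with $i<i'$ and $j>j'$. An NN is *monotone* if all weights are non-negative and all activations are non-decreasing. Its biases are arbitrary. For example, a stack of one-dimensional, single-channel ReLU convolutions with non-negative kernels of length two is monotone and crossing-free.

For $W\subseteq\mathbb Q$, let $\mathit{NN}(W)$ be the class of NN with ReLU and identity activations whose weights and biases all lie in $W$.

A *specification* is a conjunction of non-strict rational linear inequalities. It is *simple* if each inequality involves one variable. An instance of REACH consists of an NN, an input specification and an output specification. The question is whether it has a *solution*: an input $x$ that satisfies the former, such that $N(x)$ satisfies the latter.

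We need the following form of the NP-membership argument from [1, Section 3.1].

**Lemma 2.1.** REACH is in NP, even if strict inequalities are allowed. Moreover, there is a polynomial $\pi$ such that every solvable instance of size $\ell$ has a rational solution with numerators and denominators of absolute value at most $2^{\pi(\ell)}$, at which all strict inequalities hold with slack at least $2^{-\pi(\ell)}$.

*Proof.* Choose a linear piece of the activation at each node. Form the linear program with one variable per node which requires every node to operate on its chosen piece, the non-strict inequalities to hold, and the strict ones to hold with slack at least $\mu$. Maximise $\mu$ subject to $\mu\le1$. The instance is solvable if and only if some choice gives a positive optimum. Linear programs are solvable in polynomial time, and a finite optimum is attained at a point of polynomial size [16]. ∎

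Simple specifications describe boxes $X=\prod_{i=1}^n[l_i,u_i]$ and $Y=\prod_{j=1}^m[a_j,b_j]$. In Section 3 we assume that both are non-empty and, by Lemma 2.1, that $X$ is bounded. The bounds of $Y$ may be infinite. Output $j$ is *too low* at $x$ if $N_j(x)<a_j$, and *too high* if $N_j(x)>b_j$.

## 3. REACH is in NP ∩ coNP for crossing-free monotone networks

All specifications in this section are simple. For a sign $s\in\{+1,-1\}$ we write $s_r=(-1)^{r-1}s$.

### 3.1. Membership in coNP

A vector $v$ has an *$(s,k)$-alternation* if there are indices $h_1<\dots<h_k$ with $s_rv_{h_r}>0$ for all $r$. Crossing-free monotone networks cannot create alternations.

**Lemma 3.1.** Let $N$ be monotone and crossing-free. If $N(x')-N(x)$ has an $(s,k)$-alternation, then so has $x'-x$.

*Proof.* It suffices to treat one layer. Let the alternation occur at nodes $j_1<\dots<j_k$. By monotonicity, there is an edge $h_r\to j_r$ such that the value at $h_r$ changes strictly in direction $s_r$. As there is no crossing, $h_r\le h_{r+1}$. These two nodes change in opposite directions, so $h_r<h_{r+1}$. ∎

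If an output is too low at the top corner of $X$, then there is clearly no solution. The next definition extends this certificate to several outputs.

**Definition 3.2.** An *obstruction* of sign $s$ and length $k\ge1$ consists of a point $x\in X$, input indices $1\le i_1\le\dots\le i_{k-1}\le n$ and output indices $j_1<\dots<j_k$. With $i_0=0$ and $i_k=n+1$, we require for $r=1,\dots,k$:

- if $s_r=+1$, then $x_i=u_i$ whenever $i_{r-1}<i<i_r$, and output $j_r$ is too low at $x$;
- if $s_r=-1$, then $x_i=l_i$ whenever $i_{r-1}<i<i_r$, and output $j_r$ is too high at $x$.

The sign and the indices form the *type* of the obstruction.

**Theorem 3.3.** Let $N$ be monotone and crossing-free. Then $N(X)\cap Y=\emptyset$ if and only if there is an obstruction. In that case there is one of length at most $\min(m,n+1)$.

*Proof.* Suppose that there are both an obstruction $x$ and a solution $x'$. Then $N(x')-N(x)$ has an $(s,k)$-alternation. By Lemma 3.1, $x'-x$ has one too, say at $h_1<\dots<h_k$. Put $h_0=0$.

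We claim that $h_r\ge i_r$ for all $r$. By induction, $h_r>h_{r-1}\ge i_{r-1}$. A coordinate of $x$ with index strictly between $i_{r-1}$ and $i_r$ cannot move in direction $s_r$ within $X$, so $h_r\ge i_r$. This gives $h_k\ge n+1$, a contradiction.

For the converse, suppose that there is neither a solution nor an obstruction.

*Step 1: a sphere of inputs.* Let $\Sigma=\{\lambda\in\mathbb R^{m+1}:\sum_r|\lambda_r|=n\}$, the boundary of a cross-polytope. For $1\le k\le m+1$ let
$$H_k^s=\{\lambda\in\Sigma:\ s\lambda_k\ge0,\ \lambda_{k+1}=\dots=\lambda_{m+1}=0\}.$$
This is a union of faces and a ball of dimension $k-1$. The boundary of $H_{k+1}^+$ is $H_k^+\cup H_k^-$.

Given $\lambda$, cut $[0,n]$ from left to right into intervals of lengths $|\lambda_{m+1}|,\dots,|\lambda_1|$. Let $\chi_\lambda$ be the step function that equals the sign of $\lambda_r$ on the interval belonging to $\lambda_r$. Define a continuous map from $\Sigma$ to $X$ by
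$$x_i(\lambda)=\frac{u_i+l_i}{2}+\frac{u_i-l_i}{2}\int_{i-1}^{i}\chi_\lambda .$$

Let $\lambda\in H_k^s$. Then $\chi_\lambda$ consists of $k$ possibly empty steps, the first of which has sign $s$. Merge neighbouring steps of equal sign and append empty ones. This gives points $0=\tau_0\le\dots\le\tau_k=n$ with $\chi_\lambda=s_r$ almost everywhere on $(\tau_{r-1},\tau_r)$.

Put $i_r=\max(1,\lceil\tau_r\rceil)$ for $1\le r<k$. If $i_{r-1}<i<i_r$, then $[i-1,i]\subseteq[\tau_{r-1},\tau_r]$. So $x(\lambda)$ meets the input conditions of an obstruction of sign $s$ and length $k$.

*Step 2: labels.* By compactness there is an $\eta>0$ such that every $x\in X$ violates some output bound by at least $\eta$. Subdivide the faces of $\Sigma$ into a triangulation so fine that each $N_j(x(\lambda))$ varies by less than $\eta$ on each simplex. At every vertex choose an output $j$ that violates its bound by at least $\eta$. Label the vertex $+j$ if this output is too low, and $-j$ if it is too high.

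The violation named by a label persists on every simplex containing that vertex. In particular, no simplex carries both $+j$ and $-j$.

Call a simplex with $k$ vertices *$s$-alternating* if its labels are $s_1j_1,\dots,s_kj_k$ with $j_1<\dots<j_k$. Any point of such a simplex in $H_k^s$ would give an obstruction. Hence
$$H_k^s\text{ contains no }s\text{-alternating simplex with }k\text{ vertices.}\tag{1}$$

*Step 3: parity.* Let $\alpha_k$ be the number of $(-1)$-alternating simplices with $k$ vertices in $H_k^+$. The set $H_1^+$ is a single vertex, so $\alpha_1=1$ by (1).

For $1\le k\le m$, count the pairs consisting of a simplex with $k+1$ vertices in $H_{k+1}^+$ and a $(-1)$-alternating facet of it. Interior facets are counted twice and boundary facets once. By (1), none of the counted facets lies in $H_k^-$. So the count is congruent to $\alpha_k$ modulo 2.

Now consider a simplex that has such a facet. If the remaining vertex repeats an output index, it repeats the whole label, and the simplex has exactly two such facets. Otherwise, order the labels by index. Their signs arise from $-,+,-,\dots$ by inserting one sign. If this creates a pair of equal neighbours, there are again exactly two such facets. If it does not, the simplex is alternating and there is exactly one.

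Conversely, every alternating simplex of either sign has such a facet. By (1), the count is therefore congruent to $\alpha_{k+1}$.

It follows that $\alpha_{m+1}$ is odd. But an alternating simplex with $m+1$ vertices needs $m+1$ different outputs, a contradiction.

Finally, every obstruction has length $k\le m$. If $k>n+1$, keep $x$, $s$ and $j_1,\dots,j_{n+1}$, and put $i_r=r$. The input conditions become void, so this is an obstruction of length $n+1$. ∎

The existence of an obstruction of a given type is itself a reachability question for $N$. It has simple specifications with some strict inequalities, and all but at most $k-1$ inputs are fixed.

**Corollary 3.4.** REACH for crossing-free monotone NN and simple specifications is in NP ∩ coNP.

*Proof.* Membership in NP is Lemma 2.1. To certify a negative instance, guess a type and use Lemma 2.1 to certify that an obstruction of this type exists. ∎

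The absence of crossings enters only through Lemma 3.1. That lemma also holds for monotone NN whose weight matrices have no negative minors. Indeed, for such a matrix $A$, the vector $Av$ has at most as many sign changes as $v$, zeros being ignored. If the numbers are equal and $Av\ne0$, the first non-zero entries have the same sign [9, Chapter 3]. The results of this section therefore extend to these networks.

### 3.2. Networks of small dimension

The sign of an obstruction tells us in which direction to look for a solution. This leads to a bisection algorithm.

**Lemma 3.5.** Consider a class of instances with a polynomial-time procedure that, given an instance and a rational $\xi\in[l_1,u_1]$, returns a true statement among the following:

- some solution has $x_1=\xi$;
- no solution has $x_1\le\xi$;
- no solution has $x_1\ge\xi$.

Then REACH is in P on this class.

*Proof.* Let $Q=2^{\pi(\ell)}$. Polynomially many bisection steps either establish that there is a solution, or produce an interval of length less than $Q^{-2}$ that contains the first coordinate of every solution. This interval contains at most one fraction with denominator at most $Q$. Continued fractions find it, or show that there is none, in polynomial time [16, Section 6.3]. By Lemma 2.1, the instance is solvable if and only if this fraction exists and is the first coordinate of a solution. One more call decides this. ∎

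**Proposition 3.6.** REACH with simple specifications is in P for monotone NN with one input or one output, whatever the number of crossings.

*Proof.* With one output, $N(X)=[N(l),N(u)]$. With one input, evaluate $N(\xi)$. An output that is too low excludes all $x\le\xi$, and one that is too high excludes all $x\ge\xi$. Now apply Lemma 3.5. ∎

**Theorem 3.7.** For every fixed $k$, REACH with simple specifications is in P for crossing-free monotone NN with at most $k$ inputs or at most $k$ outputs.

*Proof.* A fixed input can be absorbed into the biases of layer 1, which keeps the network monotone and crossing-free. Strict inequalities can be replaced by non-strict ones using the slack in Lemma 2.1.

For a bounded number $n$ of inputs we use induction on $n$. The case $n=0$ is an evaluation, and $n=1$ is Proposition 3.6. For $n\ge2$ we implement the procedure of Lemma 3.5.

Fix $x_1=\xi$ and decide the resulting instance, which has $n-1$ inputs. If it has no solution, it has an obstruction of length at most $n$. There are $O(m^n)$ types of such length, and each can be tested in polynomial time by the induction hypothesis. So we can find the sign of an obstruction.

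If the sign is $+1$, add $x_1=\xi$ to the first block of the obstruction. The result is an obstruction for $N$ on the box in which $u_1$ is replaced by $\xi$. Hence no solution has $x_1\le\xi$. Likewise, sign $-1$ excludes $x_1\ge\xi$. This completes the induction.

For a bounded number $m$ of outputs there are $O(n^{m-1})$ types. Each gives an instance with at most $m-1$ inputs, which we can now decide in polynomial time. Theorem 3.3 then gives the answer. ∎

## 4. NP-hardness holds with a single crossing already

We reduce from 3SAT in two stages. First we encode a formula by operations on neighbouring numbers, including maxima and minima. Then we simulate these operations by a crossing-free network in $\mathit{NN}(\{0,1\})$.

### 4.1. Row programs

**Definition 4.1.** A *row program* starts from a row $(t,1,t,1,\dots,t,1)$ of some fixed even length, where $t$ is a real parameter. It executes a fixed sequence of instructions, each at a specified position. An instruction either

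- copies an entry, replacing $v$ by $v,v$,
- deletes an entry, or
- replaces two neighbouring entries by their sum, their maximum or their minimum.

The *size* of the program is the initial length plus the number of instructions.

An entry $v$ can be multiplied by a positive integer $K$ using $O(\log K)$ copies, additions and deletions. To do so, keep a pair $(v,w)$ and apply Horner's rule with the steps $w\mapsto2w$ and $w\mapsto v+w$.

Programs can also be run side by side. So programs for two functions of $t$ yield programs for their pair, sum, maximum and minimum, and the sizes add up to within one instruction.

The next lemma generates all truth assignments by repeatedly folding an interval, as in the sawtooth construction of [17]. We fold the ratio of two monotone functions, and we avoid crossings by keeping many alternating copies of them.

**Lemma 4.2.** Let $\psi$ be a 3CNF formula with $\nu\ge1$ variables, and let $\gamma=5^{-\nu^2}$. One can construct in polynomial time a row program with final row $(f(t),h(t))$ such that:

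1. if $\psi$ is unsatisfiable, then $h(t)-f(t)\le0$ for all $t$;
2. if $\psi$ is satisfiable, then $h(t)-f(t)\ge\gamma$ for some $t\in[0,2]$.

*Proof.* Define
$$p_1=t,\quad q_1=1,\qquad p_{i+1}=4^i\max(p_i,q_i),\quad q_{i+1}=(4^i+1)\min(p_i,q_i).$$
Take an alternating row $p_i,q_i,p_i,\dots$ of length $w\ge2$. Copying each inner entry gives $w-1$ consecutive pairs $(p_i,q_i),(q_i,p_i),\dots$. Apply maximum and minimum to these pairs alternately, and multiply by the respective constants. The result is the alternating row $p_{i+1},q_{i+1},\dots$ of length $w-1$. Starting with length $2\nu$, we thus obtain a program of polynomial size for each $p_i$ and each $q_i$ with $i\le\nu$.

Let $f=\sum_{i=1}^\nu(p_i+q_i)$. To the literals $X_i$ and $\neg X_i$ assign the sums
$$2p_i+\sum_{j\ne i}(p_j+q_j)=f+(p_i-q_i),\qquad 2q_i+\sum_{j\ne i}(p_j+q_j)=f-(p_i-q_i),$$
respectively. Let $h$ be the minimum, over all clauses, of the maximum of the sums assigned to the literals of the clause. Both $f$ and $h$ are expressions of polynomial size in the $p_i$ and $q_i$, built from sums, maxima and minima. Using a separate program for each occurrence of a $p_i$ or $q_i$ gives a program for $(f,h)$.

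If $h(t)>f(t)$, then setting $X_i$ to true exactly when $p_i>q_i$ satisfies every clause. This proves the first claim.

For the second, let $\theta_i=\ln(1+4^{-i})$ for $i\ge0$, and note that $2\theta_i\le\theta_{i-1}$ for $i\ge1$. For $t>0$, the numbers $\rho_i=\ln(p_i/q_i)$ are determined by
$$\rho_1=\ln t,\qquad \rho_{i+1}=|\rho_i|-\theta_i.\tag{2}$$
Encode a satisfying assignment by signs $e_i$, with $+1$ for true. Define backwards $\rho_{\nu+1}=0$ and $\rho_i=e_i(\rho_{i+1}+\theta_i)$. Inductively $|\rho_{i+1}|<\theta_i$, because this inequality implies
$$0<\rho_{i+1}+\theta_i<2\theta_i\le\theta_{i-1}.$$
So these numbers satisfy (2) for $t=\exp(\rho_1)$, each $\rho_i$ with $i\le\nu$ has sign $e_i$, and $t<\exp(\theta_0)=2$. It follows that $h(t)>f(t)$.

This $t$ has the form $\prod_{i=1}^\nu(1+4^{-i})^{\pm1}$, so it is a rational with some denominator $D\le5^{\nu^2}$. All entries computed by the program are integer multiples of $1/D$. Hence $h(t)-f(t)\ge\gamma$. ∎

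### 4.2. Networks with one non-zero parameter value

Copying an entry, deleting one, adding two neighbours and applying ReLU to one entry are each performed by a crossing-free layer with weights in $\{0,1\}$, zero biases and fan-in at most two. To obtain maxima and minima, we insert into the row one extra entry, the *control*. The other entries are *data*.

**Definition 4.3.** Let $K\ge2$ be an integer. The following *gadgets* act on the control $g$ and its neighbours. The new control is $g'$, and the other resulting entry is data. The last column gives the *ideal effect* on the data.

| gadget | action | values | ideal effect |
|---|---|---|---|
| right | $(g,b)\mapsto(g,g')$ | $g'=K(g+b)$ | $b\mapsto-b$ |
| left | $(a,g)\mapsto(g',g)$ | $g'=K(a+g)$ | $a\mapsto-a$ |
| max | $(a,g,b)\mapsto(g',b')$ | $b'=b+K\operatorname{ReLU}(g)$, $\ g'=K(a+g+b')$ | $(a,b)\mapsto\max(-a,b)$ |
| min | $(a,g,b)\mapsto(a',g')$ | $a'=a+K\operatorname{ReLU}(g)$, $\ g'=K(a'+g+b)$ | $(a,b)\mapsto\max(a,-b)$ |

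Each gadget consists of $O(\log K)$ of the layers above. The right gadget copies $g$, adds the second copy to $b$ and multiplies by $K$. The max gadget passes through the rows
$$(a,g,g,b),\quad(a,g,K\operatorname{ReLU}(g),b),\quad(a,g,b'),\quad(a,g,b',b'),\quad(g',b').$$
The other two gadgets are mirror images of these.

The gadgets are monotone, but their ideal effects are not. The two agree approximately when $g'$ and the data are small compared with $K$. In the right gadget, for instance, $g=-b+g'/K$. We show that one constraint on the last control enforces this in all gadgets at once.

**Lemma 4.4.** Given a row program with final row $(f,h)$ and a rational $0<\varepsilon\le1$, one can construct in polynomial time a crossing-free network in $\mathit{NN}(\{0,1\})$ with fan-in at most two and non-zero biases only in layer 1. It has inputs $(z,t)$ and outputs $(A,Z,B)$, and for every $t\in[0,2]$:

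1. there is a $z$ with $Z=0$;
2. for every $z$, both $|A+f(t)|$ and $|B-h(t)|$ are at most $\varepsilon\max(1,|Z|)$.

*Proof.* Layer 1 computes $(z,t,1,\dots,t,1)$, where each $1$ is a node with bias $1$ and no incoming edge. The control is $z$. We translate the instructions one by one, returning the control to the left end after each.

Copies, deletions and additions are applied directly to the data. For a maximum or minimum of data entries $i$ and $i+1$, apply $i$ right gadgets, then the max or min gadget, and then left gadgets until the control is at the left end.

The ideal effect of this sequence is the desired one. Let the two entries be $p$ and $q$. The right gadgets negate the first $i$ entries, so that $a=-p$ and $b=q$. The max gadget leaves $\max(p,q)$ to the right of the control, and the min gadget leaves $-\min(p,q)$ to its left. The left gadgets then negate everything to the left of the control again.

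After the last instruction, apply one more right gadget. The final row is $(A,Z,B)$, with control $Z$ and ideal data $(-f,h)$.

Call each gadget and each direct instruction a *step*. The number $S$ of steps is polynomial in the size of the program and does not depend on $K$. We choose
$$K=24\cdot4^S\lceil1/\varepsilon\rceil,$$
so the network has polynomial size. Let $g_j$ be the control after $j$ steps.

For the first claim, note that every node is a non-decreasing function of $z$. The difference $g_j-g_{j-1}$ is either zero, or $(K-1)g_{j-1}$ plus $K$ times a sum of node values. So $Z-z=g_S-g_0$ is non-decreasing in $z$. Hence the continuous function $Z$ tends to $\pm\infty$ as $z\to\pm\infty$, and it has a zero.

For the second claim, fix $z$ and $t$. Let $v_j$ be the actual data row after $j$ steps, and let $\Gamma_j$ be the ideal effect of step $j$ on the data row. The ideal rows are $w_0=v_0$ and $w_j=\Gamma_j(w_{j-1})$. In the maximum norm, each $\Gamma_j$ is 2-Lipschitz and maps $0$ to $0$. Thus $\|w_j\|\le2^{S+1}$. Put
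$$V=\max\bigl(|Z|,\|v_0\|,\dots,\|v_S\|\bigr).$$

In a right or left gadget, $g=g'/K-b$ or $g=g'/K-a$. In a max or min gadget,
$$g+K\operatorname{ReLU}(g)=g'/K-a-b.\tag{3}$$
In all four cases $|g|\le2V+|g'|/K$. Direct instructions leave the control unchanged. Backward induction from $|g_S|\le V$ therefore gives $|g_j|\le4V$ for all $j$.

So a right or left gadget deviates from its ideal effect by at most $4V/K$. For the other two gadgets, taking positive parts in (3) gives $(K+1)\operatorname{ReLU}(g)=\operatorname{ReLU}(g'/K-a-b)$. Hence
$$\bigl|K\operatorname{ReLU}(g)-\operatorname{ReLU}(-a-b)\bigr|\le\frac{|g'|+|a+b|}{K+1}\le\frac{6V}{K}.$$
Since $\max(-a,b)=b+\operatorname{ReLU}(-a-b)$ and $\max(a,-b)=a+\operatorname{ReLU}(-a-b)$, every step satisfies $\|v_j-\Gamma_j(v_{j-1})\|\le6V/K$. By induction,
$$\|v_j-w_j\|\le(2^j-1)\frac{6V}{K}\le\frac{\varepsilon V}{2^{S+2}}.\tag{4}$$
In particular, $\|v_j\|\le2^{S+1}+V/2$ for all $j$. By the definition of $V$, either $V=|Z|$ or $V\le2^{S+2}$. In both cases, (4) with $j=S$ proves the claim. ∎

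### 4.3. The reductions

Theorem 3.7 and Corollary 3.4 exclude crossings, negative weights and non-simple inequalities. A single exception of any of these three kinds causes NP-hardness.

**Theorem 4.5.** Let $c,d\in\mathbb Q^{>0}$. REACH is NP-complete for NN with ReLU and identity nodes, two inputs, fan-in at most two and a simple input specification, in each of the following cases.

1. The network is in $\mathit{NN}(\{0,d\})$ and has two outputs and **one crossing**. The output specification is simple.
2. The network is crossing-free and has one output. All weights and biases lie in $\{0,d\}$, except for **one edge of weight $-c$**. The output specification is simple.
3. The network is in $\mathit{NN}(\{0,d\})$, is crossing-free and has three outputs. The output specification is simple, except for **one inequality in two variables**.

*Proof.* Membership is Lemma 2.1. Given $\psi$, apply Lemma 4.2 and then Lemma 4.4 with $\varepsilon=\min(\gamma/8,\,c/(2d))$. The input specification is $0\le t\le2$.

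Whenever $Z=0$, the sum $A+B$ is within $\gamma/4$ of $h(t)-f(t)$. Moreover, $Z=0$ can be achieved for every $t\in[0,2]$. Therefore
$$\psi\text{ is satisfiable}\iff\text{some valid input gives }Z=0\text{ and }A+B\ge\gamma/2.\tag{5}$$

Replace every weight and bias $1$ by $d$. ReLU is positively homogeneous and only layer 1 has non-zero biases, so the values in layer $l$ are multiplied by $d^l$. The outputs become $(y_1,y_2,y_3)=\delta\cdot(A,Z,B)$, where $\delta=d^L$ has polynomial size.

For case 3, require $y_2=0$ and $y_1+y_3\ge\delta\gamma/2$. This is correct by (5).

For case 1, append a layer computing $(y_1',y_2')=(dy_2,\ dy_1+dy_3)$. Its edges are $2\to1$, $1\to2$ and $3\to2$, of which only the first two cross. Require $y_1'=0$ and $y_2'\ge d\delta\gamma/2$. Again (5) applies.

For case 2, append instead three crossing-free layers, which act on their respective inputs as
$$(v_1,v_2,v_3)\mapsto(dv_1,\operatorname{ReLU}(dv_2),dv_3),\qquad (v_1,v_2,v_3)\mapsto(dv_1-cv_2,\ dv_3),\qquad (v_1,v_2)\mapsto dv_1+dv_2.$$
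The output is $d^3\delta E$, where $E=A+B-\frac cd\operatorname{ReLU}(Z)$. Require it to be at least $d^3\delta\gamma/2$. If $\psi$ is satisfiable, (5) provides a solution.

Suppose that $\psi$ is unsatisfiable. If $Z\ge0$, Lemma 4.4 gives
$$A+B\le2\varepsilon(1+Z)\le\frac\gamma4+\frac cdZ,$$
so $E\le\gamma/4$. If $Z<0$, increase $z$ until $Z=0$. This does not decrease $A+B$, so again $E\le\gamma/4$. Thus there is no solution. ∎

Case 3 also shows that, unless P = NP, Theorem 3.7 cannot be proved by listing linear regions. A list of the regions would allow arbitrary specifications to be decided by linear programming.

Identity nodes can be avoided at the price of larger biases.

**Corollary 4.6.** REACH with simple specifications is NP-complete for NN with ReLU activations only, weights in $\{0,1\}$, integer biases, two inputs, two outputs, fan-in at most two and one crossing.

*Proof.* Take an instance from case 1 with $d=1$. By Lemma 2.1 we may add the constraint $|z|\le U$ for an integer $U\ge2$ of polynomial size. All node values then have absolute value at most $M=2^LU$, where $L$ is the index of the output layer. Replace each identity node with value $y$ by a ReLU node with value $y+M$. To do so, add $M$ to its bias and subtract $M$ from the bias of each successor. Shift the output bounds accordingly. The edges do not change. ∎

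Finally, none of the bounds in case 1 can be lowered unless P = NP.

**Corollary 4.7.** The problem in case 1 of Theorem 4.5 is in P if the crossing is forbidden, if the number of inputs, the number of outputs or the fan-in is reduced to one, or if $\{0,d\}$ is replaced by $\{d\}$.

*Proof.* The first three changes are covered by Theorem 3.7 and Proposition 3.6. With fan-in one, every output depends on at most one input, so the instance splits into independent instances with at most one input. A network in $\mathit{NN}(\{d\})$ is a monotone one-input network applied to the sum of its inputs, and this sum ranges over an interval. In both cases Proposition 3.6 applies. ∎

## 5. Conclusion and outlook

We showed that zero and one positive value suffice for NP-hardness of REACH with simple specifications, even with two inputs, two outputs, fan-in two and a single crossing. Without crossings, a single input certifies that a monotone network cannot reach a box. This yields a class with no bound on depth, width, dimension or the number of ReLU nodes for which REACH is not NP-hard unless NP = coNP.

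The main open question is whether this whole class is in P. The exponent in Theorem 3.7 grows with $\min(n,m)$, and the parity argument of Theorem 3.3 gives no efficient way to find an obstruction.

Two further questions concern the resources used in Section 4. Unlike the networks in [1], ours have unbounded depth. This is necessary unless P = NP, because at fixed depth and input dimension the linear regions can be listed in polynomial time [5]. They also have unbounded width, and we do not know whether one crossing suffices at constant width. Moreover, the reduction amplifies signals by exponential factors and relies on exact arithmetic. It would be interesting to know how the picture changes for networks evaluated at fixed precision.
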